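# Best-of-Both-Worlds Bandits under Global Differential Privacy via Regret Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-both-worlds bandit algorithm has logarithmic regret on stochastic losses and square-root regret on adversarial losses, and is not told which it faces. Chen, Zhao, Wu, and Tan (2026) showed that such an algorithm exists under pure global $\epsilon$-differential privacy. We give a short proof of their theorem through a different algorithm, PrivAudit. It runs a private stochastic learner as a black box, while one auditor per arm repeatedly bets that the play is beating that arm. A single private test settles every bet, and each loss is read by only one mechanism. For $K$ arms, $T$ rounds, gaps $\Delta_i$, and $\epsilon\le1$, the expected regret is $O\big(\sqrt{KT\log T/\epsilon}\big)$ against oblivious adversaries and $O\big(\log T\sum_{i:\Delta_i>0}\big[\frac1{\Delta_i}+\frac{1+\log(1/\Delta_i)}{\epsilon}\big]\big)$ on stochastic instances. These bounds imply the original ones. They also lower the adversarial factor $\log^2T$ to $\sqrt{\log T}$ and do not require a unique optimal arm.

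## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and sees the loss of that arm alone. Its regret can be logarithmic in the horizon when losses are i.i.d., and is of order $\sqrt{KT}$ when an adversary chooses them. Best-of-both-worlds algorithms achieve both rates with one policy (Bubeck & Slivkins, 2012).

Global differential privacy asks in addition that the law of the action sequence barely depend on any one round's losses. Under this constraint, regret $O(\sum_{i:\Delta_i>0}\log T/\min\{\Delta_i,\epsilon\})$ is attainable on stochastic losses (Sajed & Sheffet, 2019; Azize & Basu, 2022), and $O(\sqrt{KT/\epsilon}+1/\epsilon)$ on adversarial ones (Asi et al., 2025). Chen et al. (2026) proved that a single private policy attains

$$
O\Big((\log^2T)\sqrt{\tfrac{KT}{\epsilon}}+\tfrac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\sum_{i:\Delta_i>0}\frac{(\log T)(1+\log(1/\Delta_i))}{\min\{\Delta_i,\epsilon\}}\Big) \tag{1}
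$$

in the adversarial and stochastic environments, respectively. Their algorithm, PrivDaS, checks whether the losses still look stochastic. It uses two release streams, three certificates for active arms, and a monitor for eliminated arms that is tuned by frozen gap estimates. Can (1) be proved without this machinery?

We show that it can, by testing the regret itself. Each arm has an auditor that estimates how much better the actual play is than that arm and bets on the result. The auditor's wealth is, in expectation, a lower bound on part of the learner's lead over the arm, so a rich auditor may sample rarely. An auditor that keeps losing triggers a switch to an adversarial learner.

Two observations keep the analysis short. First, wealth is nonnegative, so the adversarial bound is a telescoping sum and needs no concentration inequality. Second, we never have to show that a false switch is rare. On a stochastic instance, an auditor with sufficiently accurate tests keeps losing only if the learner has really incurred regret. That regret pays for the further audits and for the switch.

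**Contributions.** We prove that a pure $\epsilon$-globally private policy attaining (1) exists, with the two improvements stated in the abstract. The policy is new, and we make no claim about the PrivDaS pseudocode. Apart from standard tools, the regret analysis consists of three short lemmas, in place of the twenty numbered statements in Appendix E of Chen et al. No result of that paper is used. The only external inputs are elementary probability inequalities and the textbook regret bound for Exp3.

## 2 Related Work

**Best-of-both-worlds bandits.** Detect-and-switch is due to Bubeck & Slivkins (2012). Auer & Chiang (2016) introduced tests of only constant reliability, with a sampling rate that is halved or doubled after each test. We use both ideas. Our stochastic analysis bounds the regret by a fraction of itself, in the spirit of Wei & Luo (2018) and Zimmert & Seldin (2021). The wealth viewpoint comes from coin betting (Orabona & Pál, 2016), and charging a switch to costs already paid is the ski-rental argument (Karlin et al., 1988). Dann et al. (2023) give a different, non-private black-box reduction, whose stochastic bound depends on the smallest gap.

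**Differential privacy and sequential tests.** Our test is a truncated instance of OutsideInterval (Michel et al., 2025), a two-sided form of AboveThreshold (Dwork & Roth, 2014). We include its short privacy proof. Because our mechanisms read disjoint rounds, we need no concurrent composition theorem.

**Private stochastic and adversarial bandits.** Our stochastic base learner is a variant of the private successive elimination of Sajed & Sheffet (2019). Our adversarial one is the batching conversion of Asi et al. (2025), with randomized response in place of Laplace noise. Appendix A analyzes both.

**Private best-of-both-worlds guarantees.** The closest work is Chen et al. (2026). We take from it the idea of querying a sparse-vector mechanism at about $1/\Delta_i$ checkpoints per test. Our wealth is also a relative of the telescoping potential in its Lemma E.19. The difference is that our auditors compare an arm with the actual play from the first round on, whereas theirs compare an eliminated arm with a frozen reference. This change removes the need for certificates, gap estimates, and any distinction between active and eliminated arms.

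## 3 Problem setting

There are $K\ge2$ arms and a known horizon $T\ge K$. In round $t$ a policy $\pi$ plays $I_t\in[K]$ and observes $\ell_{t,I_t}\in[0,1]$. Logarithms are natural, and $O(\cdot)$ hides universal constants.

**Stochastic environment.** In an instance $\nu$, each pull of arm $i$ returns a fresh sample from a fixed distribution with mean $\mu_i$. With $\Delta_i=\mu_i-\min_j\mu_j$, the pseudo-regret is $R_T^{\rm sto}(\pi,\nu)=\mathbb E\sum_t\Delta_{I_t}$. Several arms may be optimal.

**Oblivious adversarial environment.** A table $L=(\ell_{t,i})\in[0,1]^{T\times K}$ is fixed in advance, and

$$
R_T^{\rm adv}(\pi)=\sup_L\max_i\ \mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,i}).
$$

**Definition 3.1 (Pure global differential privacy).** A policy is $\epsilon$-DP if $\Pr_L(I_{1:T}\in E)\le e^\epsilon\Pr_{L'}(I_{1:T}\in E)$ for all $E\subseteq[K]^T$ and all tables $L,L'$ that differ in one row.

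We assume $0<\epsilon\le1$. For larger $\epsilon$, replace it by $\min\{\epsilon,1\}$ in the algorithm and the bounds. Chen et al. use the same convention when they prove (1), in their Theorems F.1 and F.6.

## 4 Methodology

Fix the parameters

$$
\Lambda=\lceil3\log T\rceil,\quad C=2^{12},\quad h_{\min}=\Big\lceil\frac{128}\epsilon\Big\rceil,\quad \bar h=\sqrt{\frac{T}{K\Lambda\epsilon}},\quad B=K\Lambda\bar h=\sqrt{\frac{KT\Lambda}{\epsilon}} .
$$

**Base learners.** PrivAudit uses two $\epsilon$-DP learners, each with a guarantee in one environment only. The learner Sto has stochastic regret $O(\Lambda\sum_{i:\Delta_i>0}(1/\Delta_i+1/\epsilon))$ (Lemma A.2). The learner Adv has adversarial regret $O(B)$ (Lemma A.3).

**The private test.** A *scale* is a number $h\in\{h_{\min},2h_{\min},4h_{\min},\dots\}$. Its number of checkpoints is

$$
M=M(h)=\Big\lfloor\frac{\min\{h,\ e^{\epsilon h/12}\}}{128}\Big\rfloor\ \ge\ \Big\lfloor\frac{\epsilon h}{128}\Big\rfloor\ \ge\ \frac{\epsilon h}{256}. \tag{2}
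$$

The inequalities hold because $\epsilon h\ge128$ and $e^{x/12}\ge x$ for $x\ge128$.

A test at scale $h$ draws independent noises $Z_0,\dots,Z_M\sim\mathrm{Lap}(3/\epsilon)$ and receives inputs in $[-1,1]$ one at a time. After $kh$ inputs, for $k=1,\dots,M$, it computes their sum $S_k$ and acts as follows.

- If $S_k+Z_k\ge9h+Z_0$, it stops with the verdict *win*.
- Otherwise, if $S_k+Z_k\le-2h-Z_0$ or $k=M$, it stops with the verdict *lose*.
- Otherwise, it continues.

**Auditors.** The auditor of arm $i$ has a scale $h$ and a wealth $w$, and runs tests one after another. A win doubles its wealth and a loss halves it. The tests at one scale form a *stage*, which has at most $9\Lambda$ tests. The auditor *retires* for good if its wealth reaches $T$. Its sampling rate in round $t$ is

$$
p_{t,i}=\Big(CK+\frac{w}{8h}\Big)^{-1}, \tag{3}
$$

or $p_{t,i}=0$ after retirement. Hence $P_t:=\sum_ip_{t,i}\le1/C$.

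**Sampling and switching.** Let $a_t$ be the arm that Sto currently requests. The request stays pending until Sto is given a loss. Writing $\delta_a$ for the point mass at $a$, define the distribution

$$
q_t=\frac{(1-2P_t)\,\delta_{a_t}+\sum_ip_{t,i}\,\delta_i}{1-P_t}.
$$

> **Algorithm 1: PrivAudit**
>
> Start every auditor with $h=h_{\min}$ and $w=1$. In each round $t$ until the switch:
>
> 1. Every unretired auditor with no running test starts a fresh test at its scale.
> 2. Take exactly one of the following actions.
>    - With probability $1-2P_t$: play $a_t$ and give the loss to Sto.
>    - For each $i$, with probability $p_{t,i}$: play $i$ and give $+\ell_{t,I_t}$ to the test of arm $i$.
>    - For each $i$, with probability $p_{t,i}$: play a fresh draw from $q_t$ and give $-\ell_{t,I_t}$ to the test of arm $i$.
> 3. If a test stops, its auditor sets $w\leftarrow2w$ on a win and $w\leftarrow w/2$ on a loss. If now $w\ge T$, it retires. Otherwise, if this was its $9\Lambda$-th test at scale $h$, the stage is *complete*, and:
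>    - if $h<\bar h$, it sets $h\leftarrow2h$ and $w\leftarrow1$;
>    - if $h\ge\bar h$, the algorithm *switches*, and a fresh copy of Adv plays all remaining rounds.

Given the past, the law of $I_t$ in step 2 is

$$
(1-2P_t)\,\delta_{a_t}+\sum_ip_{t,i}\,\delta_i+P_t\,q_t=q_t. \tag{4}
$$

Each test therefore compares its arm with the algorithm's entire play, including all exploration.

**Theorem 4.1 (Privacy).** *PrivAudit is $\epsilon$-DP.*

The proof is in Appendix B.

## 5 Main results

**Theorem 5.1 (Adversarial regret).**

$$
R_T^{\rm adv}(\mathrm{PrivAudit})=O\Big(\sqrt{\frac{KT\log T}{\epsilon}}\Big).
$$

**Theorem 5.2 (Stochastic regret).** *On any stochastic instance $\nu$,*

$$
R_T^{\rm sto}(\mathrm{PrivAudit},\nu)=O\Big(\log T\sum_{i:\Delta_i>0}\Big[\frac1{\Delta_i}+\frac{1+\log(1/\Delta_i)}{\epsilon}\Big]\Big).
$$

Each bracket is at most $2(1+\log(1/\Delta_i))/\min\{\Delta_i,\epsilon\}$, so the two theorems imply (1). Full proofs are in Appendices C and D.

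### 5.1 Proof sketches

Let $S$ be the final sum of a test, and let $V=1$ if the test wins and $V=-\frac12$ otherwise. The thresholds are chosen so that $8h\,\mathbb EV\le\mathbb ES\le11h$ (Lemma C.1). Each theorem uses one side of this inequality.

**Stochastic regret.** The upper bound limits the cost of a stage to $O(\Lambda h)$, apart from a small fraction of the learner's own regret. Suppose that $h$ is large enough to detect $\Delta_i$, or that $h\ge\bar h$. Then, with high probability, the stage is completed only if the regret before the switch is at least $\frac C4K\Lambda h$ (Lemma C.3). So all later stages together cost a small fraction of that regret, and a switch costs a constant multiple of it.

**Adversarial regret.** The learner's lead over arm $i$ during a test has the same mean as $S/p_{t,i}=(CK+\frac w{8h})S$. By the lower bound, this mean is at least $-4CKh$ plus the expected change in wealth. The terms $4CKh$ sum to $O(K\Lambda\bar h)=O(B)$, and the changes in wealth telescope. A retired auditor has gained enough to cover all later rounds.

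**Remark 5.3 (The logarithmic factors).** Detecting a gap $\Delta_i$ takes about $1/\Delta_i$ checkpoints, and $h$ must dominate the largest of their noises. This gives the term $\log(1/\Delta_i)/\epsilon$, as in Chen et al. The factor $\sqrt{\log T}$ comes from the $\Theta(\log T)$ tests in a stage.

## 6 Discussion

Private best-of-both-worlds regret follows from one sequential test and a double-or-halve bet. The argument uses the base learners only through their privacy and regret guarantees, so any learners with those guarantees may be substituted. The constants were chosen for easy checking and are not tuned for practice. We leave open whether the factors $\log(1/\Delta_i)$ and $\sqrt{\log T}$ are necessary.

## A Auxiliary technical tools

The three facts below are standard. We prove them for completeness.

**Lemma A.1.** *Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration, and let $y_s$ be the conditional mean of $Y_s$ given the past. Then $\Pr(\sum_sY_s>2\sum_sy_s+\Lambda)\le T^{-3}$.*

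*Proof.* Since $e^{Y_s}\le1+2Y_s$, the conditional mean of $e^{Y_s-2y_s}$ is at most $1$. Hence $\mathbb E\exp\sum_s(Y_s-2y_s)\le1$. Markov's inequality gives the bound $e^{-\Lambda}\le T^{-3}$. ∎

**Lemma A.2 (Stochastic base learner).** *There is an $\epsilon$-DP policy Sto with $R_T^{\rm sto}(\mathrm{Sto},\nu)=O\big(\Lambda\sum_{i:\Delta_i>0}(1/\Delta_i+1/\epsilon)\big)$ for every $\nu$.*

*Proof.* In epoch $s=1,2,\dots$, pull each surviving arm $n=2^s$ times, in index order. For each such arm, add $\mathrm{Lap}(1/\epsilon)$ to the sum of these $n$ losses and divide by $n$. Delete the arms whose estimate exceeds the smallest estimate by more than $2\rho_s$, where $\rho_s=\sqrt{\Lambda/n}+\Lambda/(\epsilon n)$.

The estimates determine the actions, and each round enters at most one noisy sum. Changing a row therefore changes the joint density of the estimates by a factor of at most $e^\epsilon$. This proves privacy.

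By Hoeffding's inequality and the Laplace tail, an estimate errs by more than $\rho_s$ with probability at most $3T^{-3}$. At most $KT\le T^2$ arm–epoch pairs matter, so such errors contribute at most $3$ to the regret. In their absence, optimal arms survive, and arm $i$ is deleted by the end of the first epoch with $4\rho_s<\Delta_i$. It is then pulled $O(\Lambda/\Delta_i^2+\Lambda/(\epsilon\Delta_i))$ times. ∎

**Lemma A.3 (Adversarial base learner).** *For each horizon $n\le T$ there is an $\epsilon$-DP policy Adv whose expected regret against any arm, on any table, is $O(B)$. Its pseudo-regret on any stochastic instance is also $O(B)$.*

*Proof.* On any fixed table in $[0,1]^{N\times K}$, Exp3 has expected regret at most $\sqrt{2NK\log K}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Let $b=\lceil1/\epsilon\rceil$, and let Exp3 choose one arm for each of $N=\lfloor n/b\rfloor$ batches of $b$ rounds. If the batch has average loss $g$, give Exp3 a Bernoulli bit with mean $(1+g)/3$. Play arm 1 in the leftover rounds.

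Each value of a bit has probability at least $1/3$. Changing a row moves this probability by at most $1/(3b)$, and does so in one batch only. The likelihood ratio of any sequence of arms and bits is thus at most $1+1/b\le e^\epsilon$.

For the regret, draw the bits of all batches and arms in advance and apply the Exp3 bound to that table. The original regret is at most

$$
3b\sqrt{2NK\log K}+\min\{b,T\}\le3\sqrt{2bTK\log K}+\sqrt{bT}=O(B).
$$

For the last claim, average over an i.i.d. table with an optimal arm as comparator. ∎

## B Privacy analysis

**Lemma B.1.** *Changing one input of a test by at most $1$ changes the probability of any prefix of its replies by a factor of at most $e^\epsilon$.*

*Proof.* Each $S_k$ changes by at most $1$. Take noise values that produce the given prefix on the first input. Increase $Z_0$ by $1$. This raises the upper threshold and lowers the lower threshold by $1$, so every reply "continue" is preserved on the second input. If the prefix ends with a verdict at checkpoint $k$, also shift $Z_k$ by $+2$ for a win or $-2$ for a loss, which preserves the verdict. This translation has $\ell_1$-length at most $3$, so it changes the noise density by a factor of at most $e^\epsilon$. ∎

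**Proof of Theorem 4.1.** Call Sto, Adv, and the individual tests *components*. Give each component, and the sampler in step 2, its own independent randomness. The *transcript* lists all requests $a_t$, choices in step 2, played arms, and test replies.

Fix a transcript. It determines all scales, all $p_{t,i}$ and $q_t$, and the switching time. It also determines the one component that receives each round's loss, and with which sign. By induction on the rounds, a run produces this transcript exactly when two conditions hold:

- the sampler makes the listed choices;
- every component, fed the inputs that the transcript assigns to it, gives its listed outputs.

These events involve independent randomness. The probability of the transcript is therefore a product of one factor for the sampler and one for each component.

The sampler's factor does not depend on the table. Changing one row alters one input of one component, by at most $1$. By Lemmas A.2, A.3 and B.1, that component's factor changes by a ratio of at most $e^\epsilon$. Summing over the transcripts with $I_{1:T}\in E$ proves the theorem. ∎

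## C Proofs of lemmas

Let $\tau$ be the round in which the switch is declared, or $T$ if there is none. Let $\mathcal F_t$ be the history through round $t$, including the request $a_{t+1}$ and the noises of all tests started so far. Then $\{t\le\tau\}\in\mathcal F_{t-1}$.

An *audit* of arm $i$ is a round in which its test receives an input. Let $x_{t,i}$ be that input, and let $x_{t,i}=0$ in other rounds. For $t\le\tau$,

$$
\mathbb E[x_{t,i}\mid\mathcal F_{t-1}]=p_{t,i}\big(m_{t,i}-\langle q_t,m_t\rangle\big), \tag{5}
$$

where $m_t=\ell_t$ on a fixed table and $m_t=\mu$ on a stochastic instance.

Let $H_i$ be the sum of the scales of all tests started by auditor $i$, and let $h_i^{\rm last}$ be the largest of these scales. Since scales double,

$$
H_i\le18\Lambda\,h_i^{\rm last},\qquad h_i^{\rm last}\le\max\{h_{\min},2\bar h\}. \tag{6}
$$

### C.1 A single test

A test ends with a verdict or is interrupted after round $\tau$. In either case, let $S$ be the sum of all its inputs and let $Z=2\max_k|Z_k|$. Put $V=1$ if it wins and $V=-\frac12$ otherwise.

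Write $\mathbb E_0$ and $\Pr_0$ for conditioning on the history before the round in which the test starts. This history determines that the test starts, as well as its scale and the auditor's wealth. Bounds under $\mathbb E_0$ can therefore be summed over tests by the tower rule.

**Lemma C.1.** *In either environment, $\Pr_0(Z>h/2)\le\frac1{64}$ and $8h\,\mathbb E_0V\le\mathbb E_0S\le11h$.*

*Proof.* For $u\ge0$, a union bound and the definition of $M$ give

$$
\Pr\nolimits_0(Z>h/2+u)\le2Me^{-\epsilon h/12}e^{-\epsilon u/6}\le\tfrac1{64}e^{-\epsilon u/6}.
$$

This proves the first claim. Integrating gives $\mathbb E_0Z\le\frac h2+\frac{6}{64\epsilon}\le h$.

At the start, and at each checkpoint where the test continues, the running sum lies in $[-2h-Z,\,9h+Z]$. At most $h$ inputs follow the last such time, so $-3h-Z\le S\le10h+Z$. On a win, $S\ge9h-Z$. In all cases,

$$
8hV+h-Z\le S\le10h+Z.
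$$

Take expectations. ∎

### C.2 The good event

For the rest of this appendix the environment is stochastic. Put

$$
r_t=\langle q_t,\Delta\rangle\in[0,1],\qquad \mathcal R=\sum_{t\le\tau}r_t .
$$

By (4), $\mathbb E\mathcal R$ is the pseudo-regret through round $\tau$.

For a test of arm $i$, let $n$ be its number of audits and let $d$ be the sum of $r_t$ over these audits. Put $U=S-\frac12(n\Delta_i-d)$, and call the test *faulty* if $Z>h/2$ or $|U|>h/2$. Let $\mathcal G$ be the event that the following hold for every arm $i$:

- **(G1)** each of its stages has at most $2\Lambda$ faulty tests;
- **(G2)** it has at most $4T/(CK)+\Lambda$ audits;
- **(G3)** the sum of $r_t$ over its audits is at most $4\mathcal R/(CK)+\Lambda$.

**Lemma C.2.** $\Pr(\mathcal G^c)\le2/T$.

*Proof.* Given $\mathcal F_{t-1}$ and that round $t$ audits $i$, the input $x_{t,i}$ has mean $\frac12(\Delta_i-r_t)$ and variance at most $1$. Thus $U$ is a sum of martingale differences, and $\mathbb E_0U^2\le\mathbb E_0n\le Mh\le h^2/128$. By Chebyshev's inequality and Lemma C.1, a test is faulty with $\Pr_0$-probability at most $\frac1{32}+\frac1{64}<\frac1{18}$.

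For (G1), fix an arm and a scale. Apply Lemma A.1 to the $9\Lambda$ indicators that the successive tests of that stage start and are faulty. For (G2) and (G3), apply it to $\mathbf 1\{t\text{ audits }i\}$ and to $r_t\mathbf 1\{t\text{ audits }i\}$, both taken as zero after $\tau$. Here an audit has conditional probability $2p_{t,i}\le2/(CK)$.

Only the first $T$ scales can occur, so a union bound gives $(KT+2K)T^{-3}\le2/T$. ∎

### C.3 Complete stages witness regret

**Lemma C.3.** *On $\mathcal G$, suppose auditor $i$ completes a stage at a scale $h$ with $M(h)\Delta_i\ge22$ or $h\ge\bar h$. Then $\mathcal R\ge\frac C4K\Lambda h$.*

*Proof.* The stage has $9\Lambda$ tests and ends with wealth $2^{\text{wins}-\text{losses}}<T\le2^\Lambda$. Hence more than $4\Lambda$ tests lose, and by (G1) at least $2\Lambda$ of these are not faulty. Each non-faulty losing test is of one of two kinds.

- It stops before checkpoint $M$. Then $S\le-2h+Z$, so $\frac12(n\Delta_i-d)=S-U\le-h$. This gives $d\ge2h$.
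- It stops at checkpoint $M$. Then $n=Mh$ and $S\le9h+Z$, so $\frac12(Mh\Delta_i-d)\le10h$. This gives $d\ge2h$ if $M\Delta_i\ge22$.

If $h\ge\bar h$, then $T/K\le\Lambda\epsilon h^2$. By (G2), the bound $\epsilon h^2\ge2^{14}$, and (2), the number of audits of arm $i$ is at most

$$
\frac{\Lambda\epsilon h^2}{1024}+\Lambda\le\frac{\Lambda\epsilon h^2}{256}\le\Lambda Mh .
$$

In that case at most $\Lambda$ tests are of the second kind.

Under either hypothesis, at least $\Lambda$ tests therefore have $d\ge2h$. By (G3), $2\Lambda h\le4\mathcal R/(CK)+\Lambda$. The claim follows since $h\ge1$. ∎

## D Proofs of main results

### D.1 Stochastic regret

**Proof of Theorem 5.2.** Assume that some arm is suboptimal, since otherwise the regret is zero. For each such arm, let $h_i^\star$ be the smallest scale with $M(h)\Delta_i\ge22$. The function $M$ is nondecreasing, and its definition gives

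$$
h_i^\star=O\Big(\frac1{\Delta_i}+\frac{1+\log(1/\Delta_i)}\epsilon\Big). \tag{7}
$$

*Size of the audits.* If $h_i^{\rm last}>h_i^\star$, then auditor $i$ completed a stage at scale $h_i^{\rm last}/2\ge h_i^\star$. On $\mathcal G$, Lemma C.3 then gives $\Lambda h_i^{\rm last}\le8\mathcal R/(CK)$. Off $\mathcal G$, we use $h_i^{\rm last}\le\max\{h_{\min},2\bar h\}\le Th_i^\star$. By (6) and Lemma C.2,

$$
\mathbb EH_i\le54\Lambda h_i^\star+\frac{144}{CK}\,\mathbb E\mathcal R. \tag{8}
$$

*Before the switch.* Taking the inner product of (4) with $\Delta$ gives

$$
r_t=(1-2P_t)\Delta_{a_t}+\sum_ip_{t,i}(\Delta_i-r_t)+2P_tr_t .
$$

Sum over $t\le\tau$ and take expectations. We bound the three terms in turn.

- The first is the pseudo-regret of the rounds given to Sto. Whatever their timing, Sto receives fresh samples of the arms it requests, at most $T$ times. This term is thus at most $R_T^{\rm sto}(\mathrm{Sto},\nu)$.
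- In the second, optimal arms contribute at most $0$. By (5) and Lemma C.1, a suboptimal arm $i$ contributes $\mathbb E\sum_tx_{t,i}=\mathbb E\sum_{\text{tests of }i}S\le11\,\mathbb EH_i$.
- The third is at most $\frac2C\mathbb E\mathcal R$.

Substituting (8),

$$
\mathbb E\mathcal R\le R_T^{\rm sto}(\mathrm{Sto},\nu)+594\Lambda\sum_{i:\Delta_i>0}h_i^\star+\frac{1586}{C}\,\mathbb E\mathcal R .
$$

Since $1586/C<\frac12$ and $\mathcal R\le T$, we can move the last term to the left. By Lemma A.2 and (7), $\mathbb E\mathcal R$ satisfies the bound of the theorem.

*After the switch.* On $\mathcal G$, a switch implies $\mathcal R\ge K\Lambda\bar h=B$ by Lemma C.3. Markov's inequality then gives

$$
\Pr(\text{switch})\le\frac2T+\frac{\mathbb E\mathcal R}{B}.
$$

Given $\mathcal F_\tau$, the remaining pseudo-regret is at most $\min\{T,O(B)\}$ by Lemma A.3. Its expectation is therefore at most $2+O(\mathbb E\mathcal R)$, which is also within the bound. ∎

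### D.2 Adversarial regret

**Proof of Theorem 5.1.** Fix a table and a comparator arm $i$. If $T\le K\Lambda/\epsilon$, the regret is at most $T\le B$. Otherwise $\bar h>1/\epsilon$, so (6) gives $H_i=O(\Lambda\bar h)=O(B/K)$ on every run.

Let $\tau_i$ be the round in which auditor $i$ retires, or $\tau$ if it never does. For $t\le\tau_i$, equations (4) and (5) show that $x_{t,i}/p_{t,i}$ and $\ell_{t,i}-\ell_{t,I_t}$ have the same conditional mean. The rate (3) is constant during a test. Summing over the tests of arm $i$ and applying Lemma C.1,

$$
\begin{aligned}
\mathbb E\sum_{t\le\tau_i}(\ell_{t,i}-\ell_{t,I_t})
&=\mathbb E\sum_{\text{tests}}\Big(CK+\frac w{8h}\Big)S\\
&\ge\mathbb E\sum_{\text{tests}}(8CKh+w)V\ \ge\ -4CK\,\mathbb EH_i+\mathbb E\sum_{\text{tests}}wV .
\end{aligned}
$$

Count an interrupted test as a loss. Every test then changes the wealth by exactly $wV$, so the sum of $wV$ over a stage is its final wealth minus $1$. This is always at least $-1$, and it is at least $T-1$ if the stage ends in retirement. There are at most $H_i$ stages, so

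$$
\sum_{\text{tests}}wV\ge T\,\mathbf 1\{i\text{ retires}\}-H_i .
$$

The rounds $\tau_i<t\le\tau$ exist only if auditor $i$ retires, and they add at most $T$ to the regret. The term $T\,\mathbf 1\{i\text{ retires}\}$ cancels this cost, and hence

$$
\mathbb E\sum_{t\le\tau}(\ell_{t,I_t}-\ell_{t,i})\le(4CK+1)\,\mathbb EH_i=O(B).
$$

Given $\mathcal F_\tau$, the remaining rows form a fixed table and Adv uses fresh randomness. By Lemma A.3, these rounds add $O(B)$. Since $B=O(\sqrt{KT\log T/\epsilon})$, the theorem follows. ∎
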